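\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[square]{natbib}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Definition,sibling=theorem]{definition}
\declaretheorem[name=Example,sibling=theorem]{example}

\newcommand{\ELU}{\mathcal{ELU}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Tcol}{\mathcal{T}_{\mathrm{3col}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\NC}{\mathit{NC}}
\newcommand{\edge}{\mathrm{edge}}
\newcommand{\col}{\mathrm{column}}
\newcommand{\vertex}{\mathrm{vertex}}

\title{A Short Proof That Not All Acyclic $\ELU$ Ontologies\\
Have Datalog Rewritings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Datalog rewritings allow rule engines to answer queries over ontologies.
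Cuenca Grau, Motik, Stoilos, and Horrocks showed, without complexity-theoretic
assumptions, that no such rewriting exists for a certain acyclic $\ELU$
ontology and ground query. Their proof rests on a lower bound for monotone
circuits. We give a self-contained proof of their theorem that needs neither
circuits nor pebble games. It uses an ontology with two axioms, the pigeonhole
principle, and one short induction on datalog derivations. With one standard
gadget added, the argument also covers the 3-colourability ontology of the
original proof.
\end{abstract}

\section{Introduction}

A common way to answer a query over an ontology is to compile the two into a
datalog program that returns the right answers on every data set. Such a
\emph{rewriting} exists for many Horn ontology languages, and also for some
ontologies with disjunction \citep{CMSH13,KNC14}. In general, however,
disjunction is an obstacle. Query answering is coNP-hard in the size of the
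data already for $\ELU$, the extension of $\mathcal{EL}$ with disjunction
\citep{KL07}, so rewritings cannot always exist unless
$\textsc{PTime}=\mathrm{NP}$.

\citet[Theorem~1]{CMSH13} removed the assumption from this statement: some
acyclic $\ELU$ ontology and ground query have no datalog rewriting at all.
They encode non-3-colourability and then invoke two results from
\citet{ACY95}: datalog programs have monotone circuits of polynomial size, and
non-3-colourability does not. The difficulty lies in the second result, which
goes back to the approximation method of \citet{Raz85}.

Other routes to the theorem lead through constraint satisfaction, which is
closely tied to query answering over ontologies \citep{BCLW13,LW17}. One can
start from the fact that datalog cannot detect the unsolvability of linear
equations \citep{FV98}; see \citet[Section~15.2]{Bod26} for a recent
exposition. For 3-colourability, there are proofs based on graphs of large
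girth and chromatic number \citep{NZ96} and on Cai--F\"urer--Immerman graphs
\citep{Daw98,ADV13}.

The simplest earlier route that we know, and the one closest to ours, starts
from the work of \citet{Ats02} on the pigeonhole principle; see also
\citet{AD08}. To obtain the theorem in this way, one (i)~writes the principle
as a 3-CNF formula with auxiliary variables, (ii)~builds a winning strategy
for Duplicator in the existential pebble game between this formula and a fixed
template, (iii)~applies the theorem of \citet{KV95} that such strategies
preserve datalog queries, and (iv)~encodes unsatisfiability in $\ELU$.

We keep the pigeonhole principle, but compare the data set with \emph{its own
subsets} instead of a template. An application of a rule with few variables
leaves some pigeon unmentioned, and by symmetry it does not matter which one.
Hence, deleting a pigeon does not affect what the program derives about the
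others. This induction takes a few lines and replaces both (ii) and (iii); in
particular, it involves no partial assignments or matchings. Steps (i) and
(iv) are not needed either, since we represent each pigeon directly by an odd
cycle.

Several ideas in the argument are borrowed. That $k$ variables cannot tell $k$
interchangeable objects from $k+1$ is a classical theme of finite model theory
(see, e.g., \citealp{Kol07}). Counting the pigeons mentioned in a proof step
is standard for resolution \citep{ALN14}, and \citet{LN17} obtained hard
colouring instances from the pigeonhole principle, with a gadget for each pair
of pigeons that compete for a hole. Our ontology is a small modification of
the one by \citet{CMSH13}. Both theorems below are known, and our contribution
is their short proof.

In Section~\ref{sec:main}, we establish the theorem in its full strength: the
rewriting may use constants and fresh predicates of any arity, and the
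ontology need not entail it.

In Section~\ref{sec:col}, we show that the same argument applies to the very
ontology used by \citet{CMSH13}. That section is not needed for the main
theorem.

Complete proofs appear in Appendices~\ref{app:main} and~\ref{app:col}. They
use none of the results cited above.

\section{Preliminaries}\label{sec:prelim}

We work in first-order logic without equality or function symbols, with an
infinite supply of constants, called \emph{individuals}. A \emph{fact} is an
atom without variables, and an \emph{ABox} is a finite set of facts.

\subsubsection*{Datalog}

A \emph{datalog program} $\Prog$ is a finite set of universally quantified
rules $\beta_1\wedge\dots\wedge\beta_m\to\alpha$, where the \emph{body}
$\beta_1,\dots,\beta_m$ and the \emph{head} $\alpha$ consist of atoms. An
\emph{instance} of a rule results from replacing its variables with
individuals. We write $\Prog(\A)$ for the set of facts entailed by $\Prog$ and
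an ABox $\A$. As usual, these are exactly the facts that have a
\emph{derivation}: they can be obtained from $\A$ in finitely many steps, each
of which adds the head of an instance whose body facts are already present.

\subsubsection*{The Description Logic $\ELU$}

$\ELU$-concepts are built from $\top$ and atomic concepts (unary predicates)
using $C\sqcap D$, $C\sqcup D$, and $\exists r.C$, where $r$ is an atomic role
(a binary predicate). These denote intersection, union, and the set of
elements with an $r$-successor in $C$, respectively. An \emph{$\ELU$-TBox}, or
ontology, is a finite set of axioms $C\sqsubseteq D$ and $C\equiv D$, read as
inclusion and equality. It is \emph{acyclic} if its left-hand sides are
distinct atomic concepts, none of which is defined directly or indirectly in
terms of itself.

\subsubsection*{Ground Queries and Rewritings}

A \emph{ground query} $Q$ is a conjunction of atoms. A datalog program $\Prog$
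is a \emph{$Q$-rewriting} of a TBox $\T$ if
\[
  \T\cup\A\models Q\sigma
  \quad\Longleftrightarrow\quad
  \Prog\cup\A\models Q\sigma
\]
for every ABox $\A$ and every substitution $\sigma$ of individuals for the
variables of $Q$. Our query will be a single fact, so $\sigma$ plays no role.

\section{Non-Rewritability via Symmetry}\label{sec:main}

Our goal is the following result.

\begin{restatable}{theorem}{mainthm}\label{th:main}
  There are an acyclic $\ELU$-TBox $\T$ and a ground query $Q$ for which no
  datalog program is a $Q$-rewriting of $\T$.
\end{restatable}

Fix an individual $v$, let $Q=\NC(v)$, and let $\T$ consist of the axioms
\begin{align*}
  V   &\sqsubseteq R\sqcup G\sqcup B,\\
  \NC &\equiv \exists\vertex.\bigl((R\sqcap\exists\edge.R)\sqcup
        (G\sqcap\exists\edge.G)\sqcup(B\sqcap\exists\col.B)\bigr).
\end{align*}
Neither $V$ nor $\NC$ occurs on a right-hand side, so $\T$ is acyclic. We read
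$R$, $G$, and $B$ as red, green, and blue. The second axiom detects a
\emph{clash}: two red or two green vertices related by $\edge$, or two blue
vertices related by $\col$. Our data is a table with one more row than it has
columns, in which each row is an odd cycle.

\begin{definition}\label{def:table}
  Let $n\ge 3$ be odd. Take distinct individuals $a_{i,c}\neq v$, called
  \emph{cells}, for $0\le i\le n$ and $0\le c<n$; cell $a_{i,c}$ lies in
  \emph{row} $i$ and \emph{column} $c$. Column indices are read modulo $n$.
  The ABox $\A$ consists of the following facts, for all $i$, all $c$, and all
  $j\neq i$:
  \[
    V(a_{i,c})\qquad \vertex(v,a_{i,c})\qquad
    \edge(a_{i,c},a_{i,c+1})\qquad \col(a_{i,c},a_{j,c}).
  \]
  A fact or a rule instance \emph{avoids} a row if it mentions no member of
  that row. The ABox $\A_i$ consists of the facts in $\A$ that avoid row $i$.
\end{definition}

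\begin{example}
  For $n=5$, the five rows of $\A_5$ can be coloured without a clash:
  \[
  \begin{array}{ccccc}
    \mathbf{B}&R&G&R&G\\
    G&\mathbf{B}&R&G&R\\
    R&G&\mathbf{B}&R&G\\
    G&R&G&\mathbf{B}&R\\
    R&G&R&G&\mathbf{B}
  \end{array}
  \]
  The sixth row of $\A$ is an odd cycle too, so it needs a blue cell, but
  every column already has one.
\end{example}

The same holds for each odd $n\ge3$, so the TBox notices the deletion of a
row.

\begin{restatable}{lemma}{tboxlem}\label{lem:tbox}
  The ABoxes of Definition~\ref{def:table} satisfy $\T\cup\A\models Q$ and
  $\T\cup\A_n\not\models Q$.
\end{restatable}

In contrast, a program whose rules are too small to mention all rows at once
does not notice the deletion. We state this for arbitrary sets of individuals
as rows, so that we can use it again in Section~\ref{sec:col}.

\begin{restatable}{lemma}{deletionlem}\label{lem:deletion}
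  Let $\Prog$ be a datalog program, let $\A$ be an ABox, and let rows
  $0,\dots,n$ be sets of individuals not occurring in $\Prog$. Let $\A_i$
  consist of the facts in $\A$ that avoid row $i$. Assume that
  \begin{enumerate}
    \item each instance of a rule of $\Prog$ avoids some row, and
    \item for all $i$ and $j$, some permutation of the individuals maps $\A_j$
    onto $\A_i$ and moves only members of rows $i$ and $j$.
  \end{enumerate}
  Then, for each $i$, every fact in $\Prog(\A)$ that avoids row $i$ belongs to
  $\Prog(\A_i)$.
\end{restatable}

For the table of Definition~\ref{def:table} with fresh cells, Condition~1
holds once no rule has more than $n$ variables, and Condition~2 holds by
swapping two rows. Since $Q$ avoids every row, the two lemmas give
Theorem~\ref{th:main}.

\section{The Case of 3-Colourability}\label{sec:col}

\citet{CMSH13} use the same query $Q=\NC(v)$ and the following TBox, which we
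call $\Tcol$:
\begin{align*}
  F_R&\equiv R\sqcap\exists\edge.R, &
  F_G&\equiv G\sqcap\exists\edge.G, &
  F_B&\equiv B\sqcap\exists\edge.B,\\
  F&\equiv F_R\sqcup F_G\sqcup F_B, &
  V&\sqsubseteq R\sqcup G\sqcup B, &
  \NC&\equiv\exists\vertex.F.
\end{align*}
Apart from naming subconcepts, it differs from $\T$ only in having $\edge$ in
place of $\col$. The argument survives this change.

\begin{restatable}{theorem}{colthm}\label{th:col}
  No datalog program is a $Q$-rewriting of $\Tcol$.
\end{restatable}

The proof simulates the role $\col$ by triangles, as in the textbook reduction
from not-all-equal satisfiability to 3-colourability \citep{Pap94}. Each
triangle belongs to two rows, so we double the bound on $n$ and apply
Lemma~\ref{lem:deletion} again.

\section{Outlook}

Our argument depends on the rows being interchangeable. Unlike the original
proof, it therefore gives no lower bound for monotone circuits, and it does
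not apply to programs with a built-in order on the individuals; neither is
part of Theorem~\ref{th:main}. Datalog rewritings can also fail to exist when
query answering is tractable \citep{LW17}, and it would be interesting to know
whether Lemma~\ref{lem:deletion} gives an equally short proof for such an
ontology.

\clearpage
\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\tboxlem*

\begin{proof}
Suppose that a model of $\T\cup\A$ falsifies $Q$. In this model, each cell has
at least one colour and no two cells clash. Red and green cannot alternate
around an odd cycle, so each of the $n+1$ rows contains a blue cell. Two of
these cells lie in the same one of the $n$ columns, which is a clash. Hence,
$\T\cup\A\models Q$.

For $\A_n$, take its individuals as the domain, interpret $V$ and the roles
exactly as listed in $\A_n$, and leave $\NC$ empty. For $0\le i,d<n$, colour
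$a_{i,i+d}$ blue if $d=0$, red if $d$ is odd, and green otherwise. Consecutive
cells of a row get different colours, and $a_{c,c}$ is the only blue cell in
column $c$. There is thus no clash, and we have a model of $\T\cup\A_n$ that
falsifies $Q$.
\end{proof}

\deletionlem*

\begin{proof}
Let $\alpha\in\Prog(\A)$ avoid row $i$. We use induction on the length of a
derivation of $\alpha$, for all $i$ simultaneously. If $\alpha\in\A$, then
$\alpha\in\A_i$. Otherwise, $\alpha$ is the head of a rule instance whose body
facts have shorter derivations. By Condition~1, the whole instance avoids some
row $j$. Its body facts belong to $\Prog(\A_j)$ by the induction hypothesis,
so $\Prog\cup\A_j\models\alpha$. Now rename the individuals in this entailment
by the permutation from Condition~2. This turns $\A_j$ into $\A_i$, and it
changes neither $\Prog$ nor $\alpha$, since they mention no member of rows $i$
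and $j$. Hence, $\Prog\cup\A_i\models\alpha$.
\end{proof}

\mainthm*

\begin{proof}
Let $\T$ and $Q$ be as in Section~\ref{sec:main}, and suppose that $\Prog$ is
a $Q$-rewriting of $\T$. Choose an odd $n\ge3$ such that each rule of $\Prog$
has at most $n$ variables, and take $\A$ from Definition~\ref{def:table} with
cells that do not occur in $\Prog$. A rule instance mentions at most $n$
cells, so it avoids one of the $n+1$ rows. Swapping $a_{i,c}$ and $a_{j,c}$
for all $c$ maps $\A_j$ onto $\A_i$. Thus, Lemma~\ref{lem:deletion} applies.
By Lemma~\ref{lem:tbox}, we have $Q\in\Prog(\A)$ and $Q\notin\Prog(\A_n)$.
Since $Q$ avoids row $n$, this contradicts Lemma~\ref{lem:deletion}.
\end{proof}

\section{Proofs for Section~\ref{sec:col}}\label{app:col}

\colthm*

\begin{proof}
The \emph{encoding} of an undirected graph is the ABox with facts $V(a)$ and
$\vertex(v,a)$ for each vertex $a$, and $\edge(a,a')$ for each ordered pair of
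adjacent vertices. Together with $\Tcol$, the encoding entails $Q$ exactly if
the graph is not 3-colourable. Indeed, from a model that falsifies $Q$ we
obtain a proper colouring by picking one of the colours of each vertex.
Conversely, a proper colouring gives a model in which $F_R$, $F_G$, $F_B$,
$F$, and $\NC$ are empty.

Suppose that $\Prog$ is a $Q$-rewriting of $\Tcol$ with at most $k$ variables
per rule, and choose an odd $n\ge\max(3,2k)$. We define a graph $H$ whose
vertices differ from $v$ and do not occur in $\Prog$. It consists of
\begin{itemize}
  \item a vertex $b$;
  \item a cycle on the cells $a_{i,0},\dots,a_{i,n-1}$ for each $0\le i\le n$;
  and
  \item for each column $c$ and each two-element set
  $\{i,j\}\subseteq\{0,\dots,n\}$, a triangle with new corners $t_{i,j,c}$,
  $t_{j,i,c}$, and $s_{\{i,j\},c}$, which are also adjacent to $a_{i,c}$,
  $a_{j,c}$, and $b$, respectively.
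\end{itemize}
Let row $i$ consist of the cells $a_{i,c}$ and the corners of all triangles
whose two-element index set contains $i$. Let $\A$ be the encoding of $H$.
Then $\A_n$ is the encoding of the graph $H'$ obtained from $H$ by deleting
row $n$.

A colouring of the three outer neighbours of a triangle extends properly to
the triangle if and only if these neighbours do not all have the same colour.
The condition is necessary because the triangle uses all three colours. It is
sufficient because, up to symmetry, the neighbours then have colours $(1,1,2)$
or $(1,2,3)$, and in both cases the corners can take $(2,3,1)$.

Suppose that $H$ has a proper 3-colouring, and call the colour of $b$ blue.
Each of the $n+1$ odd cycles contains a blue cell, and two of these cells share
a column. The corresponding triangle has three blue outer neighbours, which is
impossible. In $H'$, on the other hand, we can make $b$ blue and colour the
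cells as in the proof of Lemma~\ref{lem:tbox}. No column has two blue cells,
so this colouring extends to each triangle. Thus, $H'$ is 3-colourable and $H$
is not, which gives $Q\in\Prog(\A)$ and $Q\notin\Prog(\A_n)$.

Each individual lies in at most two rows, so a rule instance mentions members
of at most $2k\le n$ rows and avoids some row. Exchanging the row indices $i$
and $j$ in the names of all vertices, while keeping the column indices, is an
automorphism of $H$. It maps row $j$ onto row $i$, and hence $\A_j$ onto
$\A_i$, and it moves only members of these two rows. Both conditions of
Lemma~\ref{lem:deletion} therefore hold. Since $Q$ avoids row $n$, the lemma
gives $Q\in\Prog(\A_n)$, a contradiction.
\end{proof}

\end{document}
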